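# On the Secrecy Capacity of Sequences of Coloring Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coloring channel reveals the subsequence of its input formed by the letters of a fixed subset of the alphabet. We ask how much information some coloring channels can deliver while it stays hidden from others that read the same input. When each user holds one channel, and each user's message must be hidden from all the other users together, we find the capacity region for every sequence of coloring channels. It is attained by time sharing among the sub-alphabets on which the channels form no cycle, with a deterministic encoder, no errors, and no leakage. This also gives the capacity of $t$-out-of-$t$ secret sharing over any $t$ coloring channels. For one receiver and one eavesdropper, each holding an arbitrary known sequence of coloring channels, we prove that the secrecy capacity is the receiver's largest capacity over a sub-alphabet in which the eavesdropper sees no two letters together.

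**Index Terms:** Coloring channel, secrecy capacity, confidential messages, secret sharing

## I. Introduction

Coloring channels were proposed by Bariffi, Wachter-Zeh, and Yaakobi [3] as a model for reading a protein in which only some of the amino acids carry a marker. The reader sees the marked letters in their original order, and nothing else. Different choices of markers give different views of one sequence.

These views constrain one another. Suppose three laboratories read the same molecule, using the letter sets {a, c}, {a, t}, and {c, t}. If the molecule spells "cat", the first two see "ca" and "at". Comparing notes, they conclude that the third sees "ct", although neither observed that pair of letters. If it spells "act", they see "ac" and "at", and the third view remains hidden from them. Now, however, the first and third laboratories can deduce the view of the second. This suggests the question we study: *how much can each view carry that is hidden from all the others, for all the views at once?*

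Earlier work concerns a single receiver who holds every view. Full reconstruction is possible exactly when each pair of letters lies in some channel [3]. Yu and Schwartz [15] found the capacities of uniform sunflowers, two intersecting sets, and paths, and showed that the capacity depends only on the *pairs graph*. They also observed that their exact results stop at pairs graphs with cycles outside cliques. The capacity of every sequence of coloring channels was then expressed through a root of the independence polynomial of the pairs graph [2], [14], using the theory of Cartier and Foata [4]. As far as we know, secrecy has not been considered for these channels.

Secrecy over memoryless channels goes back to Wyner [13] and to Csiszár and Körner [6]. Mutually confidential messages were studied in [7], [9], an eavesdropper who chooses what to tap in [10], and secret sharing over broadcast channels is surveyed in [16]. For deterministic channels, the standard converse bounds the rate by the entropy of the intended output given the adversary's output. Coloring channels lose the positions of the letters, so the usual reduction of this entropy to a single input letter does not apply. One must instead optimize over all distributions on long sequences, and this is the problem we solve.

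Our first contribution is the capacity region when each user holds one channel and all the others may collude against that user (Theorem 6). Call a set of letters *acyclic* if its incidence graph with the channels is a forest. On such a set the views can be chosen independently, which gives an obvious coding scheme. We prove that no scheme beats time sharing among acyclic sets. The proof attaches an acyclic set to every position of an arbitrary input, in such a way that each channel observing the position can identify the set from its own past and the other views. In particular, the largest sum of confidential rates is the largest ordinary capacity of an acyclic set. For distinct channels of size two, this is the largest capacity of an *induced forest* of the pairs graph. We deduce the capacity of $t$-out-of-$t$ secret sharing, and evaluate the results for cycles, sunflowers, and coverings.

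Our second contribution is the secrecy capacity when one receiver and one eavesdropper each hold any number of channels, all known to the transmitter (Theorem 11). Here it is optimal to use only the letters of one *independent set* of the eavesdropper's pairs graph.

Section II sets up the notation and the secrecy problems. Section III treats confidential messages and secret sharing, and Section IV treats the eavesdropper. Section V gives numerical values and some open problems.

## II. Preliminaries

Let $\Sigma=[q]=\{1,\dots,q\}$, $q\ge2$. Logarithms, the entropy $\mathsf H$, and the mutual information $\mathsf I$ are in base $q$. For a vector $\nu$ indexed by $\Sigma$ and $A\subseteq\Sigma$, we write $\nu(A)=\sum_{a\in A}\nu(a)$. The *composition* of $\boldsymbol x\in\Sigma^n$ is the vector $c$ in which $c(a)$ counts the appearances of $a$. There are at most $(n+1)^q$ compositions.

A coloring channel is a non-empty set $I\subseteq\Sigma$. Its output $\boldsymbol x_I$ is obtained from $\boldsymbol x$ by deleting the letters outside $I$. For $\mathcal I=(I_1,\dots,I_t)$ we put $\boldsymbol x_{\mathcal I}=(\boldsymbol x_{I_1},\dots,\boldsymbol x_{I_t})$, and $\mathcal I_{-j}$ denotes $\mathcal I$ without its $j$th entry. The pairs graph $P_{\mathcal I}$ has vertex set $\Sigma$, with two distinct letters adjacent when some channel contains both. The capacity of a non-empty set $S\subseteq\Sigma$ is
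$$\mathsf{cap}_S(\mathcal I)\triangleq\lim_{n\to\infty}\frac1n\log\left|\{\boldsymbol x_{\mathcal I}:\boldsymbol x\in S^n\}\right|,$$
and $\mathsf{cap}(\mathcal I)=\mathsf{cap}_\Sigma(\mathcal I)$ is the capacity studied in [15].

Define $\mu_S(z)\triangleq\sum_A(-z)^{|A|}$, where $A$ ranges over the subsets of $S$ that are independent in $P_{\mathcal I}$, including $\emptyset$. If $N(a)$ is the set of neighbors of $a$, then
$$\mu_{S\cup\{a\}}(z)=\mu_S(z)-z\,\mu_{S\setminus N(a)}(z)\qquad\text{for }a\notin S.\tag{1}$$

**Theorem 1** ([2, Cor. II.8 and Th. IV.13]; see also [14, Th. 4]). *For every non-empty $S\subseteq\Sigma$, the limit above exists and equals $\log(1/r_S)$, where $r_S$ is the smallest positive root of $\mu_S$.*

The cited result is applied here to the alphabet $S$. It assumes that every letter lies in some channel. This loses nothing, since adding one-letter channels preserves the pairs graph and multiplies the number of outputs by at most $(n+1)^q$.

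We consider families of codes, one for each length $n$. A message $M$ is uniform on a finite set $\mathcal M$, and its rate is $\liminf_n\frac1n\log|\mathcal M|$. An encoder, possibly randomized, maps the messages to an input $X\in\Sigma^n$. We say that $M$ is *decodable* from $Y$ if some function of $Y$ equals $M$ with probability tending to $1$. It is *hidden* from $Z$ if the leakage $\mathsf I(M;Z)$ is $o(n)$.

**Definition 1.** Let $\mathcal I=(I_1,\dots,I_t)$ and $\mathcal J$ be sequences of coloring channels over $\Sigma$.

1. The *confidential capacity region* $\mathcal R(\mathcal I)$ consists of the non-negative tuples $(R_1,\dots,R_t)$ for which one can send independent messages $M_1,\dots,M_t$ so that each $M_j$ has rate at least $R_j$, is decodable from $X_{I_j}$, and is hidden from $X_{\mathcal I_{-j}}$.
2. The *secret-sharing capacity* $\mathsf{share}(\mathcal I)$ is the supremum of the rates of a single message that is decodable from $X_{\mathcal I}$ and hidden from $X_{\mathcal I_{-j}}$ for every $j$.
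3. The *secrecy capacity* $\mathsf{cap}(\mathcal I\,\|\,\mathcal J)$ is the supremum of the rates of a single message that is decodable from $X_{\mathcal I}$ and hidden from $X_{\mathcal J}$.

Our converses hold under these weak requirements, while our codes have no errors and no leakage. All the converses start from the following standard bound.

**Lemma 2.** *Let $M$ be uniform on $\mathcal M$, and suppose some function of $(Y,Z)$ equals $M$ with probability $1-\epsilon$. Then*
$$(1-\epsilon)\log|\mathcal M|\le\mathsf H(Y\mid Z)+\mathsf I(M;Z)+1.$$

*Proof:* We have $\log|\mathcal M|=\mathsf I(M;Z)+\mathsf I(M;Y\mid Z)+\mathsf H(M\mid Y,Z)$. The second term is at most $\mathsf H(Y\mid Z)$. By Fano's inequality, the third is at most $1+\epsilon\log|\mathcal M|$. ∎

## III. Confidential Messages

Throughout this section we fix an arbitrary sequence of coloring channels $\mathcal I=(I_1,\dots,I_t)$. For $\nu\in\mathbb R_{\ge0}^\Sigma$ let
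$$h_j(\nu)\triangleq\sum_{a\in I_j}\nu(a)\log\frac{\nu(I_j)}{\nu(a)},$$
where terms with $\nu(a)=0$ are omitted. This is $\nu(I_j)$ times the entropy of the normalized restriction of $\nu$ to $I_j$. Hence $h_j$ is continuous, concave, and homogeneous of degree one.

For a composition $c$, let $\mathcal W_j(c)$ be the set of sequences over $I_j$ in which each $a\in I_j$ appears $c(a)$ times. When $c(\Sigma)\le n$, the usual estimate of a multinomial coefficient gives
$$\log|\mathcal W_j(c)|=h_j(c)-O(\log n).\tag{2}$$

### A. Acyclic sets

**Definition 2.** A *cycle in* $T\subseteq\Sigma$ consists of $m\ge2$ distinct letters $b_1,\dots,b_m\in T$ and $m$ distinct indices $j_1,\dots,j_m\in[t]$ such that $b_i,b_{i+1}\in I_{j_i}$ for all $i$, with subscripts taken modulo $m$. We call $T$ *acyclic* if there is no cycle in $T$. The family of non-empty acyclic sets is denoted by $\mathcal T$.

This is acyclicity in the sense of Berge: the bipartite incidence graph joining $a\in T$ to $j\in[t]$ whenever $a\in I_j$ is a forest. Note that two letters lying together in two channels already form a cycle.

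On an acyclic set, the composition is the only constraint linking the views. For paths, this appears in the proof of [15, Th. 8].

**Lemma 3.** *Let $c$ be a composition supported on $T\in\mathcal T$, and let $\boldsymbol y_j\in\mathcal W_j(c)$ for all $j\in[t]$. Then some $\boldsymbol x$ of composition $c$ satisfies $\boldsymbol x_{\mathcal I}=(\boldsymbol y_1,\dots,\boldsymbol y_t)$.*

*Proof:* We use induction on $c(\Sigma)$, the case $c(\Sigma)=0$ being trivial. It suffices to find a letter $a$ with $c(a)>0$ that is first in every $\boldsymbol y_j$ with $a\in I_j$. We may then remove it from the front of these sequences, apply the induction hypothesis, and prepend $a$ to the result.

Suppose there is no such letter. Then every $a$ with $c(a)>0$ lies in a channel $j(a)$ whose sequence starts with a letter $a'\ne a$, and $c(a')>0$. Also $j(a')\neq j(a)$, since $\boldsymbol y_{j(a')}$ does not start with $a'$. Thus $a,j(a),a',j(a'),\dots$ is an infinite walk in the incidence graph that never backtracks. A finite forest has no such walk. ∎

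### B. Labeling the input

We next show that every input behaves as if it had been produced by time sharing among acyclic sets.

Fix $\boldsymbol x\in\Sigma^n$ of composition $c$. We name the $i$th appearance of the letter $a$ by the pair $(a,i)$, and call it an *occurrence*. The set of occurrences,
$$\Omega=\{(a,i):a\in\Sigma,\ 1\le i\le c(a)\},$$
depends only on $c$. Let $\Omega_j$ be the set of occurrences of letters of $I_j$, and let $<_j$ be the order in which they appear in $\boldsymbol x$. This order is determined by $\boldsymbol x_{I_j}$.

A set $U\subseteq\Omega$ is *$j$-closed* if $v\in U\cap\Omega_j$ and $v<_jw$ imply $w\in U$. A letter $b$ *leads channel $j$ in $U$* if the $<_j$-first element of $U\cap\Omega_j$ is an occurrence of $b$.

**Definition 3.** The *future* of $u\in\Omega$, denoted by $U(u)$, is the smallest set that contains $u$ and is $j$-closed for every $j$. The *label* $T(u)$ is the set of letters that occur in $U(u)$ and that lead, in $U(u)$, all but at most one of the channels containing them.

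In the language of Viennot [12], $U(u)$ is the part of the heap of $\boldsymbol x$ that rests on the piece $u$. The occurrences from $u$ onward in $\boldsymbol x$ form a set that is $j$-closed for every $j$. Hence
$$\text{no element of }U(u)\text{ precedes }u\text{ in }\boldsymbol x.\tag{3}$$

**Example 1.** Let $\mathcal I=(\{1,2\},\{2,3\},\{3,4\},\{4,1\})$ and $\boldsymbol x=13243$, and let $u$ be the occurrence of $1$. The future of $u$ contains everything except the first $3$. In it, the four channels are led by $1,2,4,1$, respectively. The letters $2$ and $4$ each fail to lead one of their channels, and $3$ fails to lead two. Thus $T(u)=\{1,2,4\}$.

**Lemma 4.** *The labels have the following properties.*

1. *The letter of $u$ belongs to $T(u)$.*
2. *The set $T(u)$ is acyclic.*
3. *For each $j\in[t]$ there is a function $\tau_j$ such that, for every $\boldsymbol x$ and every $u\in\Omega_j$,*
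$$T(u)=\tau_j(c,\boldsymbol x_{\mathcal I_{-j}},\boldsymbol p),$$
*where $c$ is the composition of $\boldsymbol x$ and $\boldsymbol p$ is the prefix of $\boldsymbol x_{I_j}$ strictly preceding $u$.*

*Proof:* Write $U=U(u)$, and let $a$ be the letter of $u$. By (3), $a$ leads every channel containing it, which proves the first claim.

For the second claim, suppose $b_1,\dots,b_m$ and $j_1,\dots,j_m$ form a cycle in $T(u)$. Each of these letters has an earliest occurrence in $U$. Choose $i$ so that this occurrence of $b_i$ is the latest of them in $\boldsymbol x$. Both $b_{i-1}$ and $b_{i+1}$ then occur in $U$ before $b_i$ does. So $b_i$ leads neither channel $j_{i-1}$ nor channel $j_i$. These two indices are distinct, contradicting $b_i\in T(u)$.

For the third claim we must recover $T(u)$ from $c$, $\boldsymbol x_{\mathcal I_{-j}}$, and $\boldsymbol p$, without knowing $a$. We first recover $U$. Let $W$ consist of $u$ and all later elements of $\Omega_j$. If $b$ appears $p(b)$ times in $\boldsymbol p$, then
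$$W=\{(b,i):b\in I_j,\ p(b)<i\le c(b)\},$$
so $W$ is known. Let $U'$ be the smallest set that contains $W$ and is $i$-closed for every $i\ne j$. It is known as well, because the orders $<_i$, $i\neq j$, are known.

Since $U$ contains $W$ and is $i$-closed for all $i$, we have $U'\subseteq U$. Together with (3), this gives
$$W\subseteq U'\cap\Omega_j\subseteq U\cap\Omega_j\subseteq W.$$
Thus $U'\cap\Omega_j=W$, so $U'$ is also $j$-closed. As $u\in U'$, the minimality of $U$ gives $U'=U$.

For a letter $b$ occurring in $U$, let $d(b)$ be the number of indices $i\ne j$ such that $b\in I_i$ and $b$ does not lead channel $i$ in $U$. These numbers are now known. There are two cases.

- If $b\notin I_j$, then $b\in T(u)$ if and only if $d(b)\le1$.
- If $b\in I_j$, then $b\in T(u)$ if and only if $d(b)=0$. Indeed, for $b=a$ both statements hold, and any other $b\in I_j$ already fails to lead channel $j$.

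Neither test refers to $a$, so $T(u)$ is determined by the given data. ∎

The labels turn any input distribution into one time-sharing schedule that serves all $t$ channels simultaneously.

**Lemma 5.** *For every random $X\in\Sigma^n$, $n\geq 1$, there are vectors $\nu_T\in\mathbb R^\Sigma_{\ge0}$, $T\in\mathcal T$, satisfying*
$$\nu_T\text{ is supported on }T,\qquad\sum_{T\in\mathcal T}\nu_T(\Sigma)=1,\tag{4}$$
*such that for all $j\in[t]$,*
$$\mathsf H(X_{I_j}\mid X_{\mathcal I_{-j}})\le n\sum_{T\in\mathcal T}h_j(\nu_T)+q\log(n+1).$$

*Proof:* Let $n\nu_T(a)$ be the expected number of occurrences in $X$ with letter $a$ and label $T$. The first two claims of Lemma 4 give (4).

Fix $j$. Put $Y=X_{I_j}$ and $Z=X_{\mathcal I_{-j}}$, and let $C$ be the composition of $X$. For $T\in\mathcal T$ define a distribution on $I_j$ by $Q(a\mid T)=\nu_T(a)/\nu_T(I_j)$, choosing it arbitrarily if $\nu_T(I_j)=0$. Give $\tau_j$ arbitrary values in $\mathcal T$ on arguments that arise from no input. For every value $(c,\boldsymbol z)$ of $(C,Z)$, with $\ell=c(I_j)$, the product
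$$\widehat Q(y_1\dots y_\ell\mid c,\boldsymbol z)\triangleq\prod_{s=1}^{\ell}Q\big(y_s\mid\tau_j(c,\boldsymbol z,y_1\dots y_{s-1})\big)$$
is a probability distribution on $I_j^\ell$. Writing $a_u$ for the letter of $u$, we obtain
$$\begin{aligned}
\mathsf H(Y\mid C,Z)&\overset{(a)}{\le}\mathbb E\big[-\log\widehat Q(Y\mid C,Z)\big]\overset{(b)}{=}\mathbb E\Big[-\sum_{u\in\Omega_j}\log Q\big(a_u\mid T(u)\big)\Big]\\
&=-n\sum_{T\in\mathcal T}\sum_{a\in I_j}\nu_T(a)\log Q(a\mid T)=n\sum_{T\in\mathcal T}h_j(\nu_T),
\end{aligned}$$
where $(a)$ is Gibbs' inequality and $(b)$ is the third claim of Lemma 4. Finally, $\mathsf H(Y\mid Z)\le\mathsf H(Y\mid C,Z)+\mathsf H(C)$ and $\mathsf H(C)\le q\log(n+1)$. ∎

### C. The capacity region

**Theorem 6.** *Let $\mathcal I=(I_1,\dots,I_t)$ be any sequence of coloring channels. A non-negative tuple $(R_1,\dots,R_t)$ belongs to $\mathcal R(\mathcal I)$ if and only if there are non-negative vectors $\nu_T$, $T\in\mathcal T$, satisfying (4) and*
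$$R_j\le\sum_{T\in\mathcal T}h_j(\nu_T)\qquad\text{for all }j\in[t].\tag{5}$$
*Every such tuple is attained by a deterministic encoder for which each $X_{I_j}$ is an injective function of $M_j$ alone. In particular, it is attained with no errors and no leakage.*

*Proof:* Suppose $(R_1,\dots,R_t)\in\mathcal R(\mathcal I)$. Apply Lemma 5 to the input of the code of length $n$, obtaining vectors $\nu_T^{(n)}$. By Lemma 2, for every $j$,
$$(1-o(1))\,\frac1n\log|\mathcal M_j|\le\sum_{T\in\mathcal T}h_j(\nu_T^{(n)})+o(1).\tag{6}$$
The set defined by (4) is compact and the $h_j$ are continuous. Passing to a convergent subsequence therefore gives (5).

Conversely, given the vectors $\nu_T$, put $c_T(a)=\lfloor n\nu_T(a)\rfloor$ and $\mathcal M_j=\prod_{T\in\mathcal T}\mathcal W_j(c_T)$. By (2), $M_j$ has rate $\sum_Th_j(\nu_T)$. Write $M_j=(\boldsymbol y_{j,T})_{T\in\mathcal T}$. For each $T$, Lemma 3 provides a sequence of composition $c_T$ with outputs $\boldsymbol y_{1,T},\dots,\boldsymbol y_{t,T}$. Concatenate these sequences in a fixed order, and pad to length $n$ with a fixed letter.

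The $j$th output is the concatenation of the $\boldsymbol y_{j,T}$, whose lengths are fixed, followed by a fixed suffix. It is thus an injective function of $M_j$ alone. The other outputs are functions of the other messages, so they are jointly independent of $M_j$. ∎

Let $\mathsf{sum}(\mathcal I)$ denote the maximum of $R_1+\dots+R_t$ over $\mathcal R(\mathcal I)$.

**Corollary 7.** *For every sequence of coloring channels,*
$$\mathsf{sum}(\mathcal I)=\max_{T\in\mathcal T}\mathsf{cap}_T(\mathcal I).$$
*If $P_{\mathcal I}$ is connected, then $\mathsf{sum}(\mathcal I)=\mathsf{cap}(\mathcal I)$ if and only if $\Sigma$ is acyclic.*

*Proof:* Let $T\in\mathcal T$. By Lemma 3, the inputs of a composition $c$ supported on $T$ have exactly $\prod_j|\mathcal W_j(c)|$ outputs. There are polynomially many compositions, so by (2), $\mathsf{cap}_T(\mathcal I)$ is the maximum of $\sum_jh_j(\nu)$ over probability vectors $\nu$ supported on $T$. Summing (5) over $j$ and using homogeneity gives
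$$\sum_jR_j\le\sum_{T\in\mathcal T}\nu_T(\Sigma)\,\mathsf{cap}_T(\mathcal I)\le\max_{T\in\mathcal T}\mathsf{cap}_T(\mathcal I).$$
Equality is attained by using only the best $T$.

For the second claim, we need $\mathsf{cap}_T(\mathcal I)<\mathsf{cap}(\mathcal I)$ for every non-empty $T\ne\Sigma$. This strict monotonicity is known (see [5]), and the argument is short. Let $r=r_\Sigma$. By Theorem 1, $r_S\ge r$ for all non-empty $S$, so $\mu_S(r)\ge0$. If $r_T=r$, choose a minimal $S\subseteq T$ with $\mu_S(r)=0$. By connectivity, some $a\notin S$ has a neighbor in $S$. Then (1) gives $\mu_{S\cup\{a\}}(r)=-r\mu_{S\setminus N(a)}(r)<0$, a contradiction. ∎

**Corollary 8.** *For every sequence of coloring channels,*
$$\mathsf{share}(\mathcal I)=\max\{R:(R,\dots,R)\in\mathcal R(\mathcal I)\},$$
*and this rate is attained with no errors and no leakage. If the channels are distinct and the automorphism group of the set system is transitive on them, then $\mathsf{share}(\mathcal I)=\mathsf{sum}(\mathcal I)/t$.*

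*Proof:* For each $j$, the secret is decodable from $(X_{I_j},X_{\mathcal I_{-j}})$ and hidden from $X_{\mathcal I_{-j}}$. Hence (6) holds with $\mathcal M$ in place of every $\mathcal M_j$, which gives the upper bound.

For the lower bound, take the code of Theorem 6 and shrink all the message sets to the size $K$ of the smallest. Identify them with $\mathbb Z_K$, and choose $M_1,\dots,M_t$ uniformly subject to their sum being the secret. All $t$ outputs determine the secret, and any $t-1$ are independent of it.

Finally, $\mathcal R(\mathcal I)$ is convex because the $h_j$ are concave, and it is invariant under automorphisms. Under transitivity, averaging a point of maximum sum over the group makes its coordinates equal. ∎

### D. Cycles, sunflowers, and coverings

We use the families of [15]. A *cycle of length $t$* has the channels $\{1,2\},\{2,3\},\dots,\{t,1\}$. In a *$(k,p,t)$-sunflower*, each of the $t$ channels consists of a common core of $k$ letters and $p$ letters of its own.

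**Corollary 9.** *Assume that every letter lies in some channel of $\mathcal I$.*

1. *If $\mathcal I$ is a cycle of length $t\ge3$, then*
$$\mathsf{sum}(\mathcal I)=t\cdot\mathsf{share}(\mathcal I)=\log\Big(4\cos^2\frac{\pi}{t+1}\Big).$$
2. *If $\mathcal I$ is a $(k,p,t)$-sunflower with $k,p\ge1$ and $t\ge2$, then $\mathsf{sum}(\mathcal I)=t\cdot\mathsf{share}(\mathcal I)=\log(1/r)$, where $r$ is the unique solution of $(1-pr)^t=r$ in $(0,1/p)$. This value does not depend on $k$.*
3. *Suppose every pair of letters lies in some channel. Let $k_j$ be the largest size of a subset of $I_j$ that meets each of the other channels in at most one letter. Then $\mathcal R(\mathcal I)$ consists of the non-negative tuples satisfying $R_j\le\alpha_j\log k_j$ for all $j$, for some probability vector $(\alpha_1,\dots,\alpha_t)$.*

*Proof:* In a cycle, the maximal acyclic sets are the paths on $t-1$ letters. By (1), the polynomials $\mu_m$ of paths on $m$ letters satisfy $\mu_m=\mu_{m-1}-z\mu_{m-2}$, with $\mu_{-1}=\mu_0=1$. Induction gives, for $0<\theta<\pi/2$,
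$$\mu_m\Big(\frac1{4\cos^2\theta}\Big)=\frac{\sin((m+2)\theta)}{(2\cos\theta)^{m+1}\sin\theta}.$$
The multiples of $\pi/(m+2)$ in this interval account for all $\lceil m/2\rceil$ roots, and $\theta=\pi/(m+2)$ gives the smallest. Now take $m=t-1$ and apply Theorem 1 and Corollaries 7 and 8.

In a sunflower, only core letters lie in two channels, and any two of them form a cycle. A maximal acyclic set $T$ therefore consists of one core letter and all the letters outside the core. It has $\mu_T(z)=(1-pz)^t-z$, which decreases on $[0,1/p]$, and the same three results apply.

For the third claim, let $T$ be acyclic, and let $a,b\in T$ be distinct, say $a,b\in I_j$. No other channel contains both. If some $b'\in T$ were outside $I_j$, then $\{a,b'\}$ and $\{b,b'\}$ would lie in two further, distinct channels, giving a cycle. Hence $T\subseteq I_j$, and $T$ meets every other channel in at most one letter. Conversely, every such set is acyclic. For it, $h_i(\nu_T)=0$ when $i\ne j$, and $h_j(\nu_T)\le\nu_T(\Sigma)\log|T|$, with equality for uniform $\nu_T$. One-letter sets contribute nothing, so Theorem 6 gives the claim. ∎

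For comparison, the ordinary capacity of a cycle is $\log(4\cos^2\frac{\pi}{2t})$ [14, Th. 5]. The third claim shows that on the channel sequences that allow full reconstruction, nothing is better than serving one user at a time.

The assumption that each user holds a single channel cannot be dropped.

**Example 2.** Let $q=3$. Give one user $Y=(X_{\{1,2\}},X_{\{2,3\}})$ and another $Z=X_{\{1,3\}}$. Acyclic sets have at most two letters, so time sharing among them gives a sum rate of at most $\log2$.

Now use the blocks of composition $(m,m,m)$ as input symbols. Their outputs have fixed lengths, so we obtain a deterministic memoryless broadcast channel with two users. On such a channel, the confidential rate pair $(\mathsf H(Y\mid Z),\mathsf H(Z\mid Y))$ is achievable for any input distribution [9] (see also [7]). Take $X$ uniform over the blocks. Since $(Y,Z)$ determines $X$, the sum of these rates is
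$$2\mathsf H(X)-\mathsf H(Y)-\mathsf H(Z)\ge6m\log3-4m\log2-2m\log2-o(m).$$
Per input letter, the right-hand side tends to $\log(9/4)>\log2$.

## IV. Secrecy Against an Eavesdropper

When there is only one message, we can let both parties hold several channels. Let the receiver hold $\mathcal I$ and the eavesdropper hold $\mathcal J$. Let $\mathcal S$ be the family of non-empty independent sets of $P_{\mathcal J}$. The polynomials $\mu_S$, their roots $r_S$, and the neighborhoods $N(a)$ still refer to $P_{\mathcal I}$. Put $r\triangleq\min_{S\in\mathcal S}r_S$. Since $\mu_S(0)=1$,
$$\mu_S(r)\ge0\qquad\text{for all }S\in\mathcal S.\tag{7}$$

The next proof removes the least available letter, as in the normal form of Anisimov and Knuth [1]. Its use of the independence polynomial follows the work of Shearer [11] and of Kolipaka and Szegedy [8] on the local lemma. The additional point here is that the set of available letters may change at every step.

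**Lemma 10.** *Among the sequences $\boldsymbol x\in\Sigma^n$ with a given composition and a given value of $\boldsymbol x_{\mathcal J}$, the output $\boldsymbol x_{\mathcal I}$ takes at most $r^{-n}$ values.*

*Proof:* Let $\mathcal K$ be the concatenation of $\mathcal I$ and $\mathcal J$. It suffices to bound the number of values of $\boldsymbol x_{\mathcal K}$. Given a composition $c$ and a tuple of outputs, say that a letter $a$ *opens* the tuple if $c(a)>0$ and $a$ is first in every component whose channel contains $a$.

Call $(c,\boldsymbol z)$ *feasible* if some $\boldsymbol x$ of composition $c$ has $\boldsymbol x_{\mathcal J}=\boldsymbol z$, and let $S(c,\boldsymbol z)$ be the set of letters that open $\boldsymbol z$. For $F\subseteq S(c,\boldsymbol z)$, let $L(c,\boldsymbol z,F)$ be the number of values of $\boldsymbol x_{\mathcal K}$, over all such $\boldsymbol x$, that no letter of $F$ opens. We prove by induction on $n=c(\Sigma)$ that, for all feasible $(c,\boldsymbol z)$ and all such $F$,
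$$r^nL(c,\boldsymbol z,F)\le\mu_F(r).\tag{8}$$
The lemma is the case $F=\emptyset$. For $n=0$ we have $F=\emptyset$, and both sides equal $1$.

Let $n\ge1$ and $S=S(c,\boldsymbol z)$. The first letter of $\boldsymbol x$ belongs to $S$, and two letters of $S$ cannot share a channel of $\mathcal J$. Thus $S\in\mathcal S$. Write $S\setminus F=\{a_1,\dots,a_m\}$, and define
$$B_i=F\cup\{a_1,\dots,a_i\},\qquad F_i=B_{i-1}\setminus N(a_i),$$
with $B_0=F$. Obtain $(c_i,\boldsymbol z_i)$ from $(c,\boldsymbol z)$ by decreasing $c(a_i)$ by one and removing the first letter of each component whose channel contains $a_i$. This pair is feasible, as we see by deleting the first $a_i$ from $\boldsymbol x$. A letter of $F_i$ differs from $a_i$ and shares no channel of $\mathcal K$ with it. Its count and its components are therefore untouched, so $F_i\subseteq S(c_i,\boldsymbol z_i)$.

Let $\boldsymbol w=\boldsymbol x_{\mathcal K}$ be counted by $L(c,\boldsymbol z,F)$. Some letter opens $\boldsymbol w$, and every such letter lies in $S\setminus F$. Let $i$ be the least index for which $a_i$ opens $\boldsymbol w$, so that no letter of $B_{i-1}$ opens it. Delete the first $a_i$ from $\boldsymbol x$, and let $\boldsymbol w'$ be the resulting output under $\mathcal K$.

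The tuple $\boldsymbol w'$ is $\boldsymbol w$ with the initial $a_i$ removed from each component whose channel contains $a_i$. Hence $i$ and $\boldsymbol w'$ determine $\boldsymbol w$. The components of the letters of $F_i$ are untouched, so none of these letters opens $\boldsymbol w'$. Thus $\boldsymbol w'$ is counted by $L(c_i,\boldsymbol z_i,F_i)$. It follows that
$$\begin{aligned}
r^nL(c,\boldsymbol z,F)&\le\sum_{i=1}^mr^nL(c_i,\boldsymbol z_i,F_i)\overset{(a)}{\le}\sum_{i=1}^mr\,\mu_{F_i}(r)\\
&\overset{(b)}{=}\sum_{i=1}^m\big(\mu_{B_{i-1}}(r)-\mu_{B_i}(r)\big)=\mu_F(r)-\mu_S(r)\overset{(c)}{\le}\mu_F(r),
\end{aligned}$$
where $(a)$ is the induction hypothesis, $(b)$ is (1), and $(c)$ is (7). This proves (8). ∎

**Theorem 11.** *For any two sequences of coloring channels $\mathcal I$ and $\mathcal J$ over $\Sigma$,*
$$\mathsf{cap}(\mathcal I\,\|\,\mathcal J)=\max_{S\in\mathcal S}\mathsf{cap}_S(\mathcal I),$$
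*where $\mathcal S$ is the family of non-empty independent sets of $P_{\mathcal J}$. This rate is attained by a deterministic encoder with no errors and no leakage.*

*Proof:* By Theorem 1, the right-hand side is $\log(1/r)$. Conditioning on the composition and using Lemma 10, every random $X\in\Sigma^n$ satisfies
$$\mathsf H(X_{\mathcal I}\mid X_{\mathcal J})\le n\log(1/r)+q\log(n+1).$$
Lemma 2 now gives the upper bound.

For the lower bound, fix $S\in\mathcal S$. The inputs of some single composition produce at least a fraction $(n+1)^{-q}$ of the outputs $\{\boldsymbol x_{\mathcal I}:\boldsymbol x\in S^n\}$. Choose one such input for each of these outputs. The resulting code has rate $\mathsf{cap}_S(\mathcal I)$, and the receiver decodes it without error. Each channel of $\mathcal J$ contains at most one letter of $S$, so $\boldsymbol x_{\mathcal J}$ is the same for all the codewords. ∎

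In particular, if the receiver sees the entire input, the secrecy capacity is the logarithm of the independence number of $P_{\mathcal J}$.

## V. Conclusion

We determined the confidential capacity region for users holding one coloring channel each (Theorem 6), the capacity of $t$-out-of-$t$ secret sharing (Corollary 8), and the secrecy capacity against one known eavesdropper (Theorem 11). In all three problems, optimal codes come from restricting the alphabet and fixing the composition, with time sharing in the first two.

Table I lists values for $q=4$, with the ordinary capacities taken from [2], [14], [15]. Its fourth and fifth rows have the same pairs graph. Thus, unlike the ordinary capacity, the confidential capacity region is not determined by the pairs graph.

**Table I.** Ordinary capacity and largest sum of confidential rates for $q=4$.

| $\mathcal I$ | $\mathsf{cap}(\mathcal I)$ | $\mathsf{sum}(\mathcal I)$ | Optimal acyclic set |
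|---|---|---|---|
| all six pairs | 1 | 0.5 | $\{1,2\}$ |
| $(\{1,2,3\},\{1,3,4\})$ | 0.94998 | 0.69424 | $\{1,2,4\}$ |
| $(\{1,2\},\{2,3\},\{3,4\},\{4,1\})$ | 0.88578 | 0.69424 | $\{1,2,3\}$ |
| $(\{1,2\},\{1,3\},\{1,4\},\{3,4\})$ | 0.88578 | 0.69424 | $\{1,2,3\}$ |
| $(\{1,2\},\{1,3,4\})$ | 0.88578 | 0.88578 | $\Sigma$ |
| $(\{1,2\},\{1,3\},\{1,4\})$ | 0.82720 | 0.82720 | $\Sigma$ |
| $(\{1,2\},\{2,3\},\{3,4\})$ | 0.79248 | 0.79248 | $\Sigma$ |

We leave two problems open. The first is the confidential capacity region for users who hold several channels. Example 2 shows that acyclic sets no longer suffice, and we do not know the region even in that example. The second is the secrecy capacity when the eavesdropper may tap any $e$ of the $t$ channels, without the transmitter knowing which. Corollary 8 settles $e=t-1$, but the proof of Lemma 4 relies on only one view being missing.

## References

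[1] A. V. Anisimov and D. E. Knuth, "Inhomogeneous sorting," *Int. J. Comput. Inf. Sci.*, vol. 8, 1979.

[2] J. Bariffi, T. Cohen, A. Wachter-Zeh, and E. Yaakobi, "Capacity and reconstructibility of coloring channels," arXiv:2612.27023, 2026.

[3] J. Bariffi, A. Wachter-Zeh, and E. Yaakobi, "Sequence reconstruction over coloring channels for protein identification," in *Proc. IEEE Int. Symp. Inf. Theory*, 2025, arXiv:2508.02229.

[4] P. Cartier and D. Foata, *Problèmes combinatoires de commutation et réarrangements*, Lecture Notes in Math., vol. 85. Springer, 1969.

[5] P. Csikvári, "Note on the smallest root of the independence polynomial," *Combin. Probab. Comput.*, vol. 22, 2013.

[6] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[7] Z. Goldfeld, G. Kramer, and H. H. Permuter, "Broadcast channels with privacy leakage constraints," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

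[8] K. Kolipaka and M. Szegedy, "Moser and Tardos meet Lovász," in *Proc. ACM Symp. Theory of Computing*, 2011.

[9] R. Liu, I. Marić, P. Spasojević, and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[11] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.

[12] G. X. Viennot, "Heaps of pieces, I: Basic definitions and combinatorial lemmas," in *Combinatoire énumérative*, Lecture Notes in Math., vol. 1234. Springer, 1986.

[13] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[14] W. Yu, G. Ge, and M. Schwartz, "On the maximum capacity of coloring channel sequences," arXiv:2612.29650, 2026.

[15] W. Yu and M. Schwartz, "On the capacity of sequences of coloring channels," arXiv:2604.08234, 2026.

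[16] S. Zou, Y. Liang, L. Lai, H. V. Poor, and S. Shamai (Shitz), "Broadcast networks with layered decoding and layered secrecy: Theory and applications," *Proc. IEEE*, vol. 103, 2015.
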